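# Reynolds Networks with the Optimal Number of Input Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Sannai, Kawano and Kumagai represented every continuous permutation equivariant map between tensor spaces by Reynolds averages of finitely many components. For tensors of order $\ell$ on $n$ nodes, each component has $n^\ell$ input variables. They conjectured that the Reynolds dimension, which bounds the number of variables their models need, is independent of $n$. We show that the conjecture is false: for $\ell\ge2$, the Reynolds dimension is at least $(1/2-o(1))n^\ell$. Nevertheless, we prove a representation theorem in which the averaged functions have a number of variables independent of $n$. The variables are polynomials of degree at most two in the input, and for equivariant maps and large $n$ we determine their minimum number exactly. For graphs, it is $5$ for node outputs and $10$ for edge outputs. If the variables must be linear forms, $O(\log^2 n)$ of them suffice. The resulting networks are universal and are equivariant for all weights.

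## 1 Introduction

Averaging a neural network over a finite group gives a universal model of equivariant maps. For graphs and hypergraphs, both the group and the input of the network are large. Sannai et al. (2021) addressed both difficulties. Their representation theorem writes each continuous $S_n$-equivariant map $\mathbb R^{n^\ell\times a}\to\mathbb R^{n^m\times b}$ as a sum of averages over sets of at most $n^m$ permutations, called Reynolds designs. The components in this sum read all $N=an^\ell$ entries of the input. To reduce this number, they introduced the Reynolds dimension and conjectured that it does not depend on $n$.

In this paper, we strengthen the representation theorem by determining how many input variables are needed. We keep its formula and its designs, and show that every component can be taken of the form
$$
x\longmapsto\rho\Big(\frac1{|G|}\sum_{g\in G}h\big(\Psi(g\cdot x)\big)\Big).
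$$
Here $G$ is the stabilizer of an output entry, and $\Psi:\mathbb R^N\to\mathbb R^d$ is a fixed map that we call a window. Only $\rho$ depends on the target. On the fixed space of $G$, averaging does nothing, so $d$ must be at least the dimension of that space. We prove that a window of degree two attains this bound, which is independent of $n$ (Theorem 3). We also construct linear windows with $d=O(\log^2n)$.

The main idea is to regard an orbit as a subset of a vector space over the algebraic numbers. Over $\mathbb R$, a matrix with three rows annihilates all but three dimensions. Over the algebraic numbers, a generic such matrix annihilates only a small fraction of the span of any orbit in a large irreducible representation. An entropy inequality then shows that it loses less than one bit about a random point of two orbits, and this separates the orbits.

The reduction cannot be obtained from the Reynolds dimension, which we show to be $\Theta(n^\ell)$ (Theorem 11). Our results concern the number of variables and do not improve running time: the inner average above runs over all of $G$.

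## 2 Previous Work

**Group averaging.** Universal models based on averaging were studied by Yarotsky (2022), Murphy et al. (2019) and Sannai et al. (2021). Frames (Puny et al., 2022) and weighted frames (Dym et al., 2024) reduce the number of group elements, while the averaged network still reads the whole input. We know of no earlier universal window of dimension $o(N)$ for tensors of order at least two.

**Separating invariants.** Dym and Gortler (2025) showed that $2N+1$ generic combinations of separating polynomials still separate orbits, and we use their argument. Cahill et al. (2022) separate orbits by maximizing each of $2N$ generic linear forms over the group. The closest work is Balan and Tsoukanis (2023), from which we borrow the word "window". They sort the values of each linear form along an orbit and show that $2N-\dim V^G$ forms suffice. They also give a criterion for using fewer, which they apply to planar rotations. These works treat the forms one at a time, whereas we use their joint distribution. Hordan et al. (2026) bound the degree, rather than the number of variables, of separating invariants of graphs.

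**Reconstruction and entropy.** The comparison with $\log_2|G|$ in reconstruction problems goes back to Müller (1977) and Alon et al. (1989). Lemma 5 is a symmetric form of the discrete Brascamp–Lieb inequality (Christ et al., 2013); we prove it directly with a Harder–Narasimhan filtration. Lemma 4 uses an observation of Flanders (1962) on matrices of maximal rank. Thiéry (2000) used dimension counts to disprove a conjecture of Pouzet on generators of graph invariants for specific $n$. Theorem 11 is an asymptotic count of the same kind.

## 3 Reynolds Operators and Separating Windows

In this section, a finite group $G$ acts linearly on a real vector space $V$, with fixed space $V^G$.

**Definition 1 (Reynolds Design; Sannai et al., 2021).** For a nonempty subset $H\subset G$, put
$$
\tau_H(f)(x)=\frac1{|H|}\sum_{g\in H}g^{-1}\cdot f(g\cdot x),\qquad
\gamma_H(f)(x)=\frac1{|H|}\sum_{g\in H}f(g\cdot x).
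$$
The set $H$ is a Reynolds design of $f$ if $\tau_H(f)=\tau_G(f)$.

**Definition 2 (Separating Window).** A window of dimension $d$ is a continuous map $\Psi:V\to\mathbb R^d$. Let $g$ be uniform on $G$. The window is *separating* if $\Psi(g\cdot x)$ and $\Psi(g\cdot y)$ have different distributions whenever $y\notin G\cdot x$.

For example, the first coordinate is a separating window for $S_n$ on $\mathbb R^n$.

We write $\operatorname{Ent}$ for Shannon entropy in bits. Given distinct orbits $G\cdot x$ and $G\cdot y$, choose one by a fair coin and let $\xi$ be a uniform point of it. We call $\xi$ a *two-orbit variable*. Its distribution is $G$-invariant, and $\operatorname{Ent}(\xi)\le\log_2(2|G|)$. If $\Psi$ has the same distribution on both orbits, then the coin is independent of $\Psi(\xi)$ but is determined by $\xi$. Hence
$$
\operatorname{Ent}(\xi\mid\Psi(\xi))<1\ \text{ for all two-orbit variables }\xi
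\quad\Longrightarrow\quad\Psi\text{ is separating}.\tag{1}
$$

## 4 Representation Theorem with Few Input Variables

Fix $\ell\ge2$, $a\ge1$ and $m\ge0$. Implied constants may depend on these three numbers. Let $V=\mathbb R^{n^\ell\times a}$ and $N=an^\ell$, with the action $(g\cdot x)_{\mathbf u,\alpha}=x_{g^{-1}\mathbf u,\alpha}$ of $S_n$.

We recall the notation of Sannai et al. (2021). The set $\mathcal T_{m,D}$ of basis tableaux consists of the partitions of $[m]$ into $D$ blocks, each with a fixed numbering of its blocks. For $\mathbf T\in\mathcal T_{m,D}$, the tuple $\mathbf u_{\mathbf T}\in[D]^m$ lists the block numbers of $1,\dots,m$, and $\mathbf e_{\mathbf T}\in\mathbb R^{n^m}$ is the corresponding basis tensor. These tuples represent the $S_n$-orbits on $[n]^m$.

The stabilizer of $\mathbf u_{\mathbf T}$ is the group $G_D\cong S_{n-D}$ fixing each of $1,\dots,D$. The set $H_D$ contains one element of each coset $G_Dg$, so $|H_D|\le n^D$. For $m=0$, the invariant case, there is a single tableau and it has $D=0$.

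Counting the $G_D$-orbits on $[n]^\ell$ gives, for $n\ge D+\ell$,
$$
r_D:=\dim V^{G_D}=a\sum_{j=0}^{\ell}\binom\ell jD^{\ell-j}B_j,
$$
where $B_j$ is the $j$-th Bell number. This is independent of $n$, and $r_D\ge5$ for $D\ge1$.

**Theorem 3 (Representation Theorem).** *Let $n$ be sufficiently large and put $d_D=\max(r_D,5)$. For $0\le D\le m$, there are polynomial maps $\Psi_D:V\to\mathbb R^{d_D}$ of degree at most two and polynomial maps $h_D:\mathbb R^{d_D}\to\mathbb R^{2N+2}$ for which the following holds.*

*(i) For any $b$, a map $F:V\to\mathbb R^{n^m\times b}$ is continuous and equivariant if and only if there are continuous maps $\rho_{\mathbf T}:\mathbb R^{2N+2}\to\mathbb R^b$ such that*
$$
F=\sum_{D=0}^m\sum_{\mathbf T\in\mathcal T_{m,D}}\tau_{H_D}(\mathbf e_{\mathbf T}\otimes F_{\mathbf T}),
\qquad F_{\mathbf T}=\rho_{\mathbf T}\circ\gamma_{G_D}(h_D\circ\Psi_D).\tag{2}
$$
*The set $H_D$ is a Reynolds design of $\mathbf e_{\mathbf T}\otimes F_{\mathbf T}$ for every choice of $\rho_{\mathbf T}$, $h_D$ and $\Psi_D$.*

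*(ii) Statement (i) also holds with linear windows of dimension $O(\log^2n)$.*

*(iii) There is a linear equivariant $F$ such that, in any representation of the form (2), the window used for $\mathbf T\in\mathcal T_{m,D}$ has dimension at least $r_D$. This allows arbitrary continuous windows and any number of outputs of $h_D$.*

Thus $d_D$ is optimal for every $m\ge1$. For $m=0$, it is optimal except possibly when $\ell=2$ and $a\le2$. For graphs, $\ell=2$ and $a=1$, so $d_1=5$ and $d_2=10$.

### 4.1 Proof of Theorem 3

Let $\mathbb K\subset\mathbb C$ be the field of algebraic numbers. A real matrix is *generic* if its entries are algebraically independent over $\mathbb K$. Almost every real matrix is generic.

**Lemma 4 (Few Relations).** *Let $L\in\mathbb R^{d\times N'}$ be generic, and let $\Theta\subset\mathbb C$ be a $\mathbb K$-subspace of finite dimension $s\ge1$. Then*
$$
\dim_{\mathbb K}\big(\Theta^{N'}\cap\ker L\big)\le s\,(s^{1/d}-1).
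$$

*Proof.* Let $\theta\in\mathbb C^s$ list a basis of $\Theta$. Write a basis of the intersection as $\Delta_1\theta,\dots,\Delta_u\theta$, with linearly independent $\Delta_i\in\mathbb K^{N'\times s}$. Define the bilinear map
$$
B:\mathbb C^{N'}\times\mathbb C^s\to\mathbb C^u,\qquad B(w,z)=(w^\top\Delta_iz)_{i\le u}.
$$
The rows $w_1,\dots,w_d$ of $L$ satisfy $B(w_j,\theta)=0$. For a complex subspace $Z\subset\mathbb C^s$, let $B(Z)$ be the span of all $B(w,z)$ with $z\in Z$. Independence of the $\Delta_i$ gives $B(\mathbb C^s)=\mathbb C^u$.

Put $c=u/s$ and $f(Z)=c\dim Z-\dim B(Z)$. This function is supermodular, that is,
$$
f(Z+Z')+f(Z\cap Z')\ge f(Z)+f(Z').
$$
Its maximizers are therefore closed under intersection, and there is a smallest one, $Z_0$. Since $f(0)=f(\mathbb C^s)$, we have $Z_0\ne\mathbb C^s$. By uniqueness, $Z_0$ is preserved by $\operatorname{Aut}(\mathbb C/\mathbb K)$, so it is defined over $\mathbb K$. The entries of $\theta$ are independent over $\mathbb K$, and hence $\theta\notin Z_0$.

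Consider the induced map $\bar B:\mathbb C^{N'}\times(\mathbb C^s/Z_0)\to\mathbb C^u/B(Z_0)$. It is defined over $\mathbb K$. Because $Z_0$ maximizes $f$, every subspace $K\subset\mathbb C^s/Z_0$ satisfies $\dim\bar B(K)\ge c\dim K$.

Let $K_j$ be the common kernel of $\bar B(w_1,\cdot),\dots,\bar B(w_j,\cdot)$, with $K_0=\mathbb C^s/Z_0$. The space $K_{j-1}$ is defined over $\mathbb K(w_1,\dots,w_{j-1})$, and the entries of $w_j$ are algebraically independent over this field. So $A=\bar B(w_j,\cdot)|_{K_{j-1}}$ has maximal rank among the maps $A'=\bar B(w,\cdot)|_{K_{j-1}}$. This implies $A'(\ker A)\subset\operatorname{im}A$, since otherwise $A+tA'$ would have larger rank for small $t\ne0$. Therefore
$$
c\dim K_j\le\dim\bar B(K_j)\le\operatorname{rank}A=\dim K_{j-1}-\dim K_j.
$$
As $K_d$ contains the nonzero class of $\theta$, we obtain $1\le s(1+c)^{-d}$. ∎

**Lemma 5 (Entropy Loss).** *Let $M$ be a finite-dimensional $\mathbb KG$-module and $Y$ a $G$-set. Let $(\xi,\eta)\in M\times Y$ have a finitely supported $G$-invariant distribution. If a subspace $R\subset M$ satisfies $\dim(R\cap S)\le\lambda\dim S$ for every submodule $S$, then*
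$$
\operatorname{Ent}(\xi\mid\xi+R,\eta)\le\lambda\operatorname{Ent}(\xi\mid\eta).
$$

*Proof.* For a subspace $U$, put $\varphi(U)=\operatorname{Ent}(\xi\mid\xi+U,\eta)$. This function is monotone, $G$-invariant and takes finitely many values. Also $\varphi(0)=0$ and $\varphi(M)=\operatorname{Ent}(\xi\mid\eta)$. The cosets $\xi+U$ and $\xi+U'$ together determine $\xi+(U\cap U')$, and each determines $\xi+U+U'$. By submodularity of entropy, $\varphi$ is supermodular.

Start with $S_0=0$. Given a submodule $S_{i-1}\ne M$, put
$$
t_i=\max_{U\supsetneq S_{i-1}}\frac{\varphi(U)-\varphi(S_{i-1})}{\dim U-\dim S_{i-1}}.
$$
The subspaces $U\supset S_{i-1}$ maximizing $\varphi(U)-t_i\dim U$ are closed under sums. The largest one, $S_i$, is thus a submodule, and it attains the ratio $t_i$. The process ends with $S_k=M$. Maximality of each $S_i$ gives $t_1>\dots>t_k\ge t_{k+1}:=0$.

Let $R_i=R\cap S_i$. By supermodularity and the definition of $t_i$,
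$$
\varphi(R_i)-\varphi(R_{i-1})\le\varphi(R_i+S_{i-1})-\varphi(S_{i-1})\le t_i(\dim R_i-\dim R_{i-1}).
$$
Summation by parts gives
$$
\varphi(R)\le\sum_i(t_i-t_{i+1})\dim R_i\le\lambda\sum_i(t_i-t_{i+1})\dim S_i=\lambda\varphi(M).\qquad∎
$$

Together, the two lemmas give a statement for every finite group.

**Proposition 6.** *Let $G$ act on $\mathbb R^{N'}$ by matrices with algebraic entries. Suppose that $\mathbb C^{N'}$ is a sum of $\kappa$ irreducible representations, of dimensions $\nu_1,\dots,\nu_\kappa$. Let $L\in\mathbb R^{d\times N'}$ be generic and put*
$$
\lambda=\max_i\frac{\kappa\big((2\kappa\nu_i)^{1/d}-1\big)}{\nu_i}.
$$
*If $(\xi,\eta)$ has a finitely supported $G$-invariant distribution and $\xi$ takes values in at most two orbits of $\mathbb R^{N'}$, then*
$$
\operatorname{Ent}(\xi\mid L\xi,\eta)\le\lambda\operatorname{Ent}(\xi\mid\eta).
$$
*In particular, $L$ is separating if $\lambda\log_2(2|G|)<1$.*

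*Proof.* Let $M\subset\mathbb C^{N'}$ be the $\mathbb K$-span of the values of $\xi$, and let $R=M\cap\ker L$. Then $L\xi$ and $\xi+R$ determine each other. We verify the hypothesis of Lemma 5.

Let $U$ be an irreducible $\mathbb KG$-module, with multiplicity $m_U$ in $\mathbb K^{N'}$. Then $\sum_Um_U=\kappa$. Since $\mathbb C^{N'}=\mathbb K^{N'}\otimes_{\mathbb K}\mathbb C$, Schur's lemma shows that every $\mathbb KG$-map $U\to\mathbb C^{N'}$ is a complex linear combination of $m_U$ maps into $\mathbb K^{N'}$. All coordinates of its image lie in the $\mathbb K$-span of the $m_U$ coefficients.

Let $S\subset M$ be a nonzero submodule. Let $k$ be the largest multiplicity of an irreducible module in $S$, attained by one of dimension $\nu_i$. Then $\dim S\ge k\nu_i$. Since $M$ is a quotient of $(\mathbb KG)^2$, we also have $k\le2\nu_i$. By the previous paragraph, $S\subset\Theta^{N'}$ for some $\Theta$ of dimension at most $k\kappa$. Lemma 4 gives
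$$
\dim(R\cap S)\le k\kappa\big((k\kappa)^{1/d}-1\big)\le\lambda\dim S.
$$
The last assertion follows from (1). ∎

For instance, two generic linear forms give a separating window for any absolutely irreducible representation of dimension at least $2\log_2^2(2|G|)$. We now return to tensors.

**Proposition 7.** *Let $D\le m$ and let $n$ be large. The action of $G_D$ on $V$ has a linear separating window of dimension $O(\log^2n)$, and a separating window of degree at most two and dimension $d_D$. Both satisfy $\gamma_{G_D}(\|\Psi\|^2)(x)\ge c\|x\|^2$ for some $c=c(n)>0$.*

*Proof.* Put $p=n-D$ and $G=G_D\cong S_p$. Decompose $V=V_0\oplus V_1\oplus V_2$ and write $x=(x_0,x_1,x_2)$. Here $V_0=V^G$, the space $V_1$ consists of $\mu$ copies of the standard representation $\{v\in\mathbb R^p:\sum v_i=0\}$, and $V_2$ contains the other constituents. Irreducible representations of $S_p$ are defined over $\mathbb Q$, and we use bases in which $G$ acts by rational matrices.

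The number of constituents of $V$ is at most $\dim\operatorname{End}_G(V)\le a^2(D+2\ell)^{2\ell}=O(1)$. For $p\ge9$, the only irreducible representations of dimension less than $p(p-3)/2$ are the trivial one, the standard one and their twists by the sign (Rasala, 1977). Every constituent of $V$ has a nonzero vector fixed by a subgroup $S_{p-\ell}$, which excludes the twists when $p\ge\ell+3$. So all constituents of $V_2$ have dimension at least $p(p-3)/2$.

We first construct a separating window $\Psi'$ on $V_1\oplus V_2$.

*Linear window.* Let $\Psi'$ be generic with $d\ge\ln(2\kappa N)$ rows. Since $p-1\le\nu_i\le N$, Proposition 6 applies with
$$
\lambda\le\frac{2\kappa\ln(2\kappa N)}{d(p-1)}.
$$
Hence $\lambda\log_2(2\,p!)=O(d^{-1}\log^2n)$, which is less than $1$ for some $d=O(\log^2n)$.

*Quadratic window.* For $v$ in the standard representation, put
$$
q(v)=\big((v_i-v_k)(v_j-v_l)\big)_{i,j,k,l\ \mathrm{distinct}}.
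$$
This equivariant map takes values in the image $Q$ of the linear map $y\mapsto(y_{ij}-y_{il}-y_{kj}+y_{kl})$, defined on functions of unordered pairs. That domain is the sum of the trivial representation, the standard one and an irreducible one of dimension $p(p-3)/2$. The first two consist of the functions $y_{ij}=c_i+c_j$, which are annihilated. So $Q$ is irreducible of dimension $p(p-3)/2$.

On each orbit, $q$ is at most $p^2$-to-one. Indeed, let $v\ne0$, and specify a position $i$ of its maximum and a position $k$ of its minimum. The orbit determines $v_i$ and $v_k$, which are different. Then $q(v)$ determines all differences between the remaining entries, and $\sum v_j=0$ determines $v$.

Write $x_1=(v^1,\dots,v^\mu)$ and define
$$
\zeta(x)=\big(x_2,q(v^1),\dots,q(v^\mu)\big)\in V_2\oplus Q^\mu,\qquad
\Psi'(x)=\big(L_1x_1,\;L_2\zeta(x)\big)\in\mathbb R^5,
$$
where $L_1$ and $L_2$ are generic with two and three rows. Their constants in Proposition 6 are $\lambda_1=O(n^{-1/2})$ and $\lambda_2=O(n^{-4/3})$.

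Let $\xi=(\xi_1,\xi_2)$ be a two-orbit variable and put $\zeta=\zeta(\xi)$. The value of $\zeta$ determines $\xi_2$ and leaves at most $2p^{2\mu}$ possibilities for $\xi_1$. Therefore
$$
\begin{aligned}
\operatorname{Ent}(\xi\mid\Psi'(\xi))
&\le\operatorname{Ent}(\zeta\mid L_2\zeta)+\operatorname{Ent}(\xi_1\mid L_1\xi_1,\zeta)\\
&\le\lambda_2\log_2(2\,p!)+\lambda_1\log_2(2p^{2\mu})=O(n^{-1/3}\log n).
\end{aligned}
$$
By (1), $\Psi'$ is separating for large $n$.

*The fixed part.* Each generic matrix $L$ above acts on a space without nonzero fixed vectors, so $\gamma_G(\Psi')=0$. Each also has $\lambda<1$. If $L(g\cdot w)=0$ for all $g$, then Proposition 6 forces the orbit of $w$ to have entropy zero, and so $w=0$. Thus $\gamma_G(\|L\,\cdot\|^2)$ is positive definite. It follows that $\gamma_G(\|\Psi'\|^2)\ge c'(\|x_1\|^2+\|x_2\|^2)$ for some $c'>0$.

Identify $V_0$ with $\mathbb R^{r_D}$ and set $\Psi(x)=x_0+\Psi'(x)$, padding the shorter vector with zeros. The distribution of $\Psi(g\cdot x)$ has mean $x_0$. It therefore determines $x_0$ and the distribution of $\Psi'(g\cdot x)$, and hence the orbit of $x$. Finally, $\gamma_G(\|\Psi\|^2)=\|x_0\|^2+\gamma_G(\|\Psi'\|^2)$. ∎

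We now prove Theorem 3. Let $\Psi_D$ be either window of Proposition 7, and let $P$ be the vector of all $t$ monomials of degree less than $2|G_D|$ on its target. By interpolation, two different distributions supported on at most $2|G_D|$ points in total differ on one of these monomials. So $\Gamma=\gamma_{G_D}(P\circ\Psi_D)$ separates the $G_D$-orbits.

Following Dym and Gortler (2025), consider the triples $(A,x,y)\in\mathbb R^{(2N+1)\times t}\times V^2$ with $\Gamma(x)\ne\Gamma(y)$ and $A\Gamma(x)=A\Gamma(y)$. They form a semialgebraic set of dimension at most $2N+(2N+1)(t-1)<(2N+1)t$. Hence some $A$ occurs in no such triple. Put
$$
h_D(z)=(AP(z),\|z\|^2),\qquad\Phi_D=\gamma_{G_D}(h_D\circ\Psi_D).
$$
The fibers of $\Phi_D$ are the $G_D$-orbits, and $\Phi_D$ is proper by Proposition 7. It thus induces a closed embedding of $V/G_D$. By the Tietze extension theorem, the continuous $G_D$-invariant maps $V\to\mathbb R^b$ are exactly the maps $\rho\circ\Phi_D$ with $\rho$ continuous.

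The next step is the tableau decomposition of Sannai et al. (2021). If $F_{\mathbf T}$ is $G_D$-invariant, then $(g^{-1}\cdot\mathbf e_{\mathbf T})\otimes F_{\mathbf T}(g\cdot x)$ depends only on the coset $G_Dg$. So $H_D$ is a Reynolds design, and (2) is equivariant. Every index in $[n]^m$ is uniquely of the form $g^{-1}\mathbf u_{\mathbf T}$ with $g\in H_D$. The first equation in (2) therefore says that
$$
F(x)_{g^{-1}\mathbf u_{\mathbf T}}=F_{\mathbf T}(g\cdot x)/|H_D|.\tag{3}
$$
Conversely, if $F$ is continuous and equivariant, then $F_{\mathbf T}(x)=|H_D|F(x)_{\mathbf u_{\mathbf T}}$ is continuous, is $G_D$-invariant and satisfies (3). This proves (i) and (ii).

For (iii), take $b=r_m$. Define $F$ by letting each $F_{\mathbf T}$ be the orthogonal projection onto $V^{G_D}\cong\mathbb R^{r_D}\subset\mathbb R^b$. By (3), every representation of $F$ has these same components. On $V^{G_D}$, the injective map $F_{\mathbf T}$ equals $\rho_{\mathbf T}\circ h_D\circ\Psi_D$. So the window is injective there, and invariance of domain shows that its dimension is at least $r_D$. ∎

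## 5 Windowed ReyNets and Universality

Theorem 3 leads to the following model.

**Definition 8 (Windowed ReyNets).** A windowed ReyNet is a map of the form (2), with the windows of Theorem 3, in which $h_D$ and $\rho_{\mathbf T}$ are replaced by ReLU multilayer perceptrons $\mathcal N_D$ and $\mathcal M_{\mathbf T}$.

**Theorem 9 (Universality).** *Under the assumptions of Theorem 3, every windowed ReyNet is equivariant. These networks approximate every continuous equivariant map uniformly on every compact set.*

The proof is in Appendix A. By (3), an average over $H_D$ is equivariant only when its component is $G_D$-invariant. An unconstrained perceptron need not have this property, and the inner average supplies it for all weights. The averaged network $\mathcal N_D$ has $d_D$ inputs, while the readout $\mathcal M_{\mathbf T}$ has $2N+2$.

## 6 Limits on the Reduction of Input Variables

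We now compare Theorem 3 with the reduction proposed by Sannai et al. (2021).

**Definition 10 (Reynolds Dimension; Sannai et al., 2021).** The Reynolds dimension is the least size of a set $J$ of coordinates such that the averages $\gamma_{S_n}(h(x_J))$, over polynomials $h$, generate the ring of invariant polynomials.

It is at most $N$. Conjecture 1 of that paper asserts that it is eventually independent of $n$. This fails even if coordinates are replaced by arbitrary linear forms.

**Theorem 11.** *Fix $\ell\ge2$ and $a\ge1$. Let $L:V\to\mathbb R^d$ be linear, and suppose that the polynomials $\gamma_{S_n}(h\circ L)$ generate the invariant ring. Then $d\ge(1/2-o(1))N$ as $n\to\infty$. In particular, the Reynolds dimension is $\Theta(n^\ell)$.*

So it is essential in Theorem 3(ii) to separate orbits rather than to generate the ring. It is also essential to go beyond coordinates.

**Proposition 12.** *Let $\ell\ge2$ and $n\ge6$. If $x\mapsto x_J$ is a separating window for $S_n$, then $|J|\ge\lfloor n/2\rfloor$.*

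The proofs are in Appendices B and C.

## 7 Conclusion

We strengthened the representation theorem for permutation equivariant maps so that the averaged functions have a bounded, and optimal, number of variables. We also determined the Reynolds dimension up to an asymptotic factor of two, which disproves the conjecture that it is bounded. Our optimal windows have degree two. It remains open whether a bounded number of linear forms suffices; only the standard representation prevents this in our proof.

## References

- N. Alon, Y. Caro, I. Krasikov and Y. Roditty. Combinatorial reconstruction problems. *J. Combin. Theory B*, 1989.
- R. Balan and E. Tsoukanis. G-invariant representations using coorbits: injectivity properties. arXiv:2310.16365, 2023.
- J. Cahill, J. Iverson, D. Mixon and D. Packer. Group-invariant max filtering. arXiv:2205.14039, 2022.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
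- M. Christ, J. Demmel, N. Knight, T. Scanlon and K. Yelick. Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1. Preprint, 2013.
- N. Dym and S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.
- N. Dym, H. Lawrence and J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- S. Hordan, H. Derksen, M. Petrache and N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612, 2026.
- V. Müller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. *J. Combin. Theory B*, 1977.
- R. Murphy, B. Srinivasan, V. Rao and B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019.
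- O. Puny et al. Frame averaging for invariant and equivariant network design. *ICLR*, 2022.
- R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra*, 1977.
- A. Sannai, M. Kawano and W. Kumagai. Equivariant and invariant Reynolds networks. arXiv:2110.08092, 2021. Journal version: *JMLR* 25(42), 2024.
- N. Thiéry. Algebraic invariants of graphs: a study based on computer exploration. *SIGSAM Bulletin*, 2000.
- D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.*, 2022.

## A Proof of Theorem 9

Equivariance follows from the design statement in Theorem 3(i). Write the target as in (2), and enlarge the compact set $K$ so that it is $S_n$-invariant. Fix $\varepsilon>0$, and let $K_D$ be the closed unit neighborhood of $\Phi_D(K)$.

Choose $\mathcal M_{\mathbf T}$ within $\varepsilon/2$ of $\rho_{\mathbf T}$ on $K_D$. Choose $\delta\in(0,1)$ such that each $\rho_{\mathbf T}$ varies by at most $\varepsilon/2$ between points of $K_D$ at distance at most $\delta$. Finally, choose $\mathcal N_D$ within $\delta$ of $h_D$ on $\Psi_D(K)$.

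Then $\gamma_{G_D}(\mathcal N_D\circ\Psi_D)$ is within $\delta$ of $\Phi_D$ on $K$. So each component has error at most $\varepsilon$, and by (3) so does each output entry. ∎

## B Proof of Theorem 11

We find a degree $k$ close to $n\log_2n$ in which products of lower-degree invariants span a negligible part of the invariants.

Let $I_j$ be the dimension of the invariants of degree $j$, which is the number of orbits of monomials of degree $j$. Put $\iota_j=j!\,I_j/N^j$. There are at least $N^j/j!$ monomials, so $\iota_j\ge1/n!$. Fix $\beta\in(0.99,1)$, let $n$ be large, and set
$$
\Lambda=n\ln n,\qquad k_0=\lfloor\beta^4n\log_2n\rfloor\ge1.3\Lambda.
$$
Note that $k_0=o(N)$.

**Step 1: counting orbits.** Let $1\le j\le k_0$. A permutation with $v$ fixed points fixes $f=av^\ell\le N(v/n)^2$ coordinates. The generating function of its fixed monomials is $\prod_c(1-t^{|c|})^{-1}$, where $c$ runs over its cycles on coordinates. For $0<t\le1/2$, this is at most $\exp(ft+Nt^2)$.

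Take $t=j/(f+\sqrt{jN})\le\sqrt{j/N}$. Then $ft+Nt^2\le j$, so at most $(e/t)^j$ monomials of degree $j$ are fixed. The proportion of permutations with $v$ fixed points is at most $1/v!$. Burnside's lemma and $j!\le e\sqrt j\,(j/e)^j$ give
$$
\iota_j\le e\sqrt j\sum_{v=0}^n\frac1{v!}\Big(y^2+\sqrt{j/N}\Big)^j,\qquad y=v/n.\tag{4}
$$

**Step 2: choosing the degree.** Suppose $\Lambda/2\le j\le k_0$, and put $\varepsilon=(k_0/N)^{1/4}=o(1)$. We have $1/v!\le e^{n-y\Lambda}$ and
$$
\big(y^2+\sqrt{j/N}\big)^j\le(y+\varepsilon)^{2j}\le e^{-2j(1-y)+2j\varepsilon}\le e^{-\Lambda(1-y)+o(\Lambda)}.
$$
With (4) and $\iota_j\ge1/n!$, this gives $\ln\iota_j=-\Lambda+o(\Lambda)$ uniformly in this range.

Let $k$ maximize $\beta^{-j}\iota_j$ over the range. Comparison with $j=k_0$ shows that $k=k_0-o(\Lambda)$, so $k\ge\Lambda$. For $1\le j\le k/2$, the degree $k-j$ therefore lies in the range, and $\iota_{k-j}\le\beta^{-j}\iota_k$. Consequently
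$$
\frac1{I_k}\sum_{1\le j\le k/2}I_jI_{k-j}\le\sum_{1\le j\le k/2}\binom kj\beta^{-j}\iota_j.\tag{5}
$$

**Step 3: the right side of (5) tends to zero.** Put $j_0=n/\ln^2n$, and first let $j\le j_0$. Every monomial of degree $j$ is equivalent to one with indices in $[\ell j]$. Hence
$$
I_j\le\binom{a(\ell j)^\ell+j-1}{j}\le(Cj^{\ell-1})^j
$$
for a constant $C$. The $j$-th term is thus at most $(Ckj^{\ell-1}/(\beta N))^j\le(C'/\ln n)^j$. These terms sum to $o(1)$.

For $j>j_0$, apply to (4) the inequality
$$
\big(y^2+\sqrt{j/N}\big)^j\le\Big(\frac{y^2}\beta\Big)^j+\Big(\frac{\sqrt{j/N}}{1-\beta}\Big)^j.
$$
Since $k/\sqrt{j_0N}\to0$, the second summand contributes at most
$$
e^2\sqrt k\sum_{j>j_0}\Big(\frac{ek}{\beta(1-\beta)\sqrt{jN}}\Big)^j=o(1).
$$

For the first summand, note that $1+y^2\le2^y$ on $[0,1]$, because $2^y-1-y^2$ is concave there and vanishes at both ends. With Bernoulli's inequality, this gives
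$$
\sum_{j>j_0}\binom kj\beta^{-2j}y^{2j}\le\beta^{j_0}(1+\beta^{-3}y^2)^k\le\beta^{j_0}2^{yk/\beta^3}\le\beta^{j_0}n^{\beta v}.
$$
Summing over $v$ with weights $1/v!$, its contribution is at most $e\sqrt k\,\beta^{j_0}\exp(n^\beta)=o(1)$.

**Step 4: counting generators.** By hypothesis, the invariants of degree $k$ are spanned by products of two invariants of positive degree, together with the $\gamma_{S_n}(h\circ L)$ for $h$ homogeneous of degree $k$. By (5) and Step 3, the products span at most $I_k/2$ dimensions. Hence
$$
\frac{(d+k)^k}{k!}\ge\binom{d+k-1}k\ge\frac{I_k}2\ge\frac{N^k}{2\,k!\,n!}.
$$
Thus $d\ge N(2\,n!)^{-1/k}-k=(2^{-1/\beta^4}-o(1))N$. Letting $\beta\to1$ completes the proof. ∎

## C Proof of Proposition 12

We use the construction of Cai et al. (1992) on a cycle. Let $k=\lfloor n/2\rfloor$, and label $2k$ nodes by $(i,\epsilon)\in\mathbb Z_k\times\{\pm1\}$. For $\sigma\in\{\pm1\}^k$, let the matrix $A^\sigma$ have entry $\sigma_i\epsilon\epsilon'$ at $((i,\epsilon),(i+1,\epsilon'))$ and zeros elsewhere. Let $x^\sigma$ have entry $A^\sigma_{uv}$ at the index $(u,v,\dots,v)$ of its first channel and zeros elsewhere.

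Exchanging $(i,1)$ and $(i,-1)$ negates $\sigma_{i-1}$ and $\sigma_i$. Also $\operatorname{tr}\big((A^\sigma)^k\big)=k2^k\prod_i\sigma_i$. So the tensors $x^\sigma$ lie in exactly two orbits, distinguished by $\prod_i\sigma_i$.

Suppose $|J|<k$. For each fixed $g$, the vector $(g\cdot x^\sigma)_J$ depends on fewer than $k$ of the signs. If $\sigma$ is uniform subject to either value of $\prod_i\sigma_i$, those signs are independent and uniform. Averaging over $g$, the window has the same distribution on both orbits, so it is not separating. ∎
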